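# Adaptive estimation of a multivariate density with an unknown modulus of continuity: the exact almost sure constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partial derivative of order $\alpha$ of a density $f$ on $\mathbb R^m$ is estimated from independent observations at a point where $f$ is positive. The derivatives of order $\alpha+\nu$, $\nu\ge1$, have an unknown slowly varying modulus of continuity $\Delta$. The error is measured along the sample path, in units of a bound $\psi_n$ which kernel estimators approach when $\Delta$ is known.

We consider all estimators whose error is almost surely $O(\psi_n)$ for every such modulus. For each given $\Delta$, the infimum of their worst-case constants is $p(\Delta)^{\nu/(m+2(\alpha+\nu))}$, where $p(\Delta)\in[2,4]$ is explicit. It equals $2$ for logarithmic moduli and $2(1+\kappa)$ for $\exp(-|\ln t|^\kappa)$, $0<\kappa<1$. One estimator, which does not use $\nu$, comes arbitrarily close to the bound for all these examples at once.

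Adaptation therefore multiplies the required sample size by at least $p(\Delta)$, and by exactly $p(\Delta)$ when $\nu$ is odd.

## 1. INTRODUCTION

The accuracy of a pointwise density estimator depends on the smoothness of the density, which is seldom known.

For risks at a fixed sample size, Lepski (1990) showed that an unknown Hölder exponent costs a logarithmic factor; see also Brown and Low (1996). Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001) found exact adaptive constants, using the link with optimal recovery studied by Donoho (1994). Gaïffas (2005) treated regularly varying moduli, again with a logarithmic loss.

Vasiliev (2008) takes the order of the highest derivative as known and its modulus $\Delta$ as an unknown *function*. His example is $\Delta_\gamma(t)=\mathcal L(1+|\ln t|)^{-\gamma}$. He notes that a bandwidth tuned to $\Delta$ would gain a power of $\ln n$, but cannot be computed. He therefore optimizes the mean square error among Bartlett estimators, whose rate ignores $\Delta$. Almost sure convergence is announced without a rate, and the case of unknown order is left open.

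Almost sure rates for kernel estimators are given by Hall (1981) and, uniformly in the bandwidth, by Dony and Einmahl (2009). Lower bounds with an iterated logarithm for arbitrary estimators are due to Farrell (1964) and Duchi and Haque (2024). The latter bounds hold up to constants and concern root-$n$ problems. We know of no published exact almost sure bound for adaptation to a modulus.

This paper determines how far the almost sure convergence in Vasiliev's problem can be improved, for independent observations and slowly varying moduli. The whole gain in rate due to $\Delta$ can be recovered, with neither $\Delta$ nor $\nu$ known. The constant cannot, and we find the smallest one possible. The lower bound holds for each modulus separately: an estimator which beats it at one modulus loses the rate at another.

The obstruction is as follows. Having seen a perturbation of the density at one scale, an estimator cannot tell whether another of the same strength will follow or the modulus has just dropped. A miss is costly in the first case, and a false alarm in the second. If the modulus stays at one level for $N$ scales, the hardest spacing of perturbations is $\sqrt N$. The answer is governed by the sum of these square roots.

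Our lower bound iterates a two-point inequality, as do Duchi and Haque (2024). Our estimator is a variant of Lepski's method, in the confidence interval form of Goldenshluger and Nemirovski (1997). Its thresholds depend on the distance from the last detected perturbation.

## 2. PROBLEM SETTING

Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent vectors with density $f$ on $\mathbb R^m$. Fix a point $x$ and a multi-index $a$ of order $\alpha$. We estimate $\theta=\theta(f)=\partial^af(x)$. For an integer $\nu\ge1$ put
$$r=\alpha+\nu,\qquad q=m+2\alpha,\qquad w=\nu/(q+2\nu).$$
Constants $c,C>0$ may change from line to line. They never depend on the sample size or the scale.

**Definition 2.1.** A *modulus* is a continuous, bounded, nondecreasing function $\Delta:(0,\infty)\to(0,\infty)$ with $\Delta(t)\to0$ and $\Delta(2t)/\Delta(t)\to1$ as $t\to0$. The class $\Sigma(r,\Delta)$ consists of the densities $f\in C^r(\mathbb R^m)$ with $f(x)>0$ and
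$$|\partial^bf(y)-\partial^bf(z)|\le\Delta(\|y-z\|)\quad\text{for all } y\ne z \text{ and } |b|=r.$$

Iterating the doubling condition gives $\Delta(t)=t^{o(1)}$ as $t\to0$, and
$$\Delta(t')\le C\Delta(t)(t'/t)^{1/2},\qquad 0<t\le t'\le1. \tag{1}$$

Let $[g]_U$ be the largest oscillation on $U$ of a derivative of $g$ of order $r$, and let $[g]=[g]_{\mathbb R^m}$. Define
$$\mathfrak c_\nu=\sup\{\partial^ag(0):\ g\in C_c^r,\ [g]\le1,\ \|g\|_2\le1\}.$$
Put $s_n(h)=(2f(x)\ln\ln n/(nh^q))^{1/2}$. Let $h_n^o$ solve $h^\nu\Delta(h)=s_n(h)$, and set
$$\psi_n=\psi_n(\Delta)=\mathfrak c_\nu\, s_n(h_n^o).$$
By slow variation, if $\rho$ stays in a compact subset of $(0,\infty)$, then
$$h^\nu\Delta(h)=\rho s_n(h)\quad\Longrightarrow\quad \mathfrak c_\nu h^\nu\Delta(h)\sim\rho^{2w}\psi_n. \tag{2}$$
Likewise $\psi_{\lceil n/p\rceil}\sim p^w\psi_n$, so a factor $p^w$ in the error is a factor $p$ in the sample size. For $\Delta_\gamma$, kept constant for $t\ge1$,
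$$\psi_n\asymp(\ln\ln n/n)^w(\ln n)^{-\gamma q/(q+2\nu)}.$$
This is of smaller order than the root mean square error $n^{-w}$ of the Bartlett estimators.

**Definition 2.2.** Let $T=(T_n)$, with $T_n$ a measurable function of $\varepsilon_1,\ldots,\varepsilon_n$. Its risk $R(T,\nu,\Delta)$ is the least $R\in[0,\infty]$ such that
$$\limsup_{n\to\infty}|T_n-\theta|/\psi_n\le R\quad \mathsf P_f\text{-a.s. for every } f\in\Sigma(r,\Delta).$$
The class $\Theta_\nu$ of *adaptive* estimators consists of those $T$ for which this upper limit is a.s. finite for every modulus $\Delta$ and every $f\in\Sigma(r,\Delta)$.

**Definition 2.3.** The *level* of an integer $j\ge1$ is $\ell_\Delta(j)=\lfloor-\ln\Delta(e^{-j})\rfloor$. Let $N_\ell(J)$ be the number of $j\le J$ of level $\ell$. Put
$$S_\Delta(J)=\sum_\ell\sqrt{N_\ell(J)},\qquad p(\Delta)=4\limsup_{J\to\infty}\frac{\ln S_\Delta(J)}{\ln J},\qquad \kappa(\Delta)=\limsup_{t\to0}\frac{\ln|\ln\Delta(t)|}{\ln|\ln t|}.$$

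Theorems 3.1 and 4.1 prove that, for every $\nu\ge1$ and every modulus $\Delta$,
$$\boxed{\ \inf_{T\in\Theta_\nu}R(T,\nu,\Delta)=p(\Delta)^{w}.\ } \tag{3}$$

At most $J^{\kappa(\Delta)+o(1)}$ levels occur up to $J$. Subadditivity of the square root and the Cauchy–Schwarz inequality give
$$2\le p(\Delta)\le2(1+\kappa(\Delta))\le4.$$
Counting the integers in each level yields the following values.

| $\Delta(t)$ for small $t$ | $\kappa(\Delta)$ | $p(\Delta)$ |
|---|---|---|
| $\Delta_\gamma(t)$ | $0$ | $2$ |
| $\exp(-\lvert\ln t\rvert^\kappa)$, $0<\kappa<1$ | $\kappa$ | $2(1+\kappa)$ |
| $\exp(-\lvert\ln t\rvert/\ln\lvert\ln t\rvert)$ | $1$ | $4$ |

In general $p$ is not determined by $\kappa$. Let $J_k=2^{2^k}$, and let $-\ln\Delta(e^{-u})$ have slope $1/\ln J_k$ on $[J_k,J_k+J_k^{3/4}]$ and slope zero elsewhere. Then $\kappa=3/4$, but $p=3$.

We need a nearly optimal kernel and a nearly extremal perturbation. The first comes from the usual duality of optimal recovery. Write $U_A=\{\|u\|\le A\}$.

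**Lemma 2.1.** *We have $0<\mathfrak c_\nu<\infty$, and for every $\eta>0$:*

*1°. there are $A,B>0$ and a bounded $K$ supported in $U_A$ such that $V=\|K\|_2$ satisfies $B+V\le(1+\eta)\mathfrak c_\nu$ and*
$$\Big|\int Kg-\partial^ag(0)\Big|\le B[g]_{U_A},\qquad g\in C^r;$$

*2°. there is $g\in C_c^\infty$ with $[g]\le1$, $\|g\|_2\le1$, $\partial^ag(0)\ge(1-\eta)\mathfrak c_\nu$, $\int g=0$ and $\int ug(u)\,du=0$, whose derivatives of order $r$ vanish near $0$.*

*Proof.* Suppose that $[g]_U\le1$ and $\|g\|_{L_2(U)}\le1$ on a unit ball $U$. Then $g$ is within $C$ of its Taylor polynomial of degree $r$ in $C^r(U)$. Norms on polynomials of this degree are equivalent, so $\|g\|_{C^r(U)}\le C$. Hence $\mathfrak c_\nu<\infty$. Positivity is clear.

1°. Let $[g]_{U_A}\le1$ and $\|g\|_{L_2(U_A)}\le1$. Take a smooth $0\le\chi\le1$, supported in $U_1$ and equal to $1$ near $0$, and put $\chi_A=\chi(\cdot/A)$. For $|b|=r$ we have $\partial^b(\chi_Ag)=\chi_A\partial^bg+O(1/A)$. Integration by parts shows that the $\chi_A$-weighted average of $\partial^bg$ is $O(1/A)$. Thus the range of $\partial^bg$ on $U_A$ comes within $O(1/A)$ of zero, and $[\chi_Ag]\le1+O(1/A)$. By homogeneity, for large $A$,
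$$|\partial^ag(0)|\le(1+\eta/2)\mathfrak c_\nu\max\{[g]_{U_A},\|g\|_{L_2(U_A)}\},\qquad g\in C^r.$$
Extend this functional from the diagonal of $C^r\times L_2(U_A)$ by the Hahn–Banach theorem. This gives the assertion with $\eta/2$ and $K\in L_2$.

Now truncate $K$, and add a polynomial on $U_A$ restoring its moments up to order $r$. The change $K'$ is arbitrarily small in $L_2$. It annihilates the Taylor polynomial, so $|\int K'g|\le C_A\|K'\|_2[g]_{U_A}$.

2°. Mollify a nearly extremal $g$, and let $Q$ be its Taylor polynomial of degree $r-1$ at $0$. Put $\chi(u)=\chi_0(\ln\|u\|/\ln\tau)$ for small $\tau>0$, where $0\le\chi_0\le1$ is smooth, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.

The function $g-\chi(g-Q)$ equals $Q$ near $0$ and tends to $g$ in $L_2$ as $\tau\to0$. Its derivatives of order $r$ are $(1-\chi)\partial^bg+O(1/|\ln\tau|)$. Since the range of $\partial^bg$ contains zero, the oscillation grows by $o(1)$ at most.

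To correct the moments, take $\phi_0,\ldots,\phi_m\in C_c^\infty(\mathbb R^m\setminus\{0\})$ biorthogonal to $1,u_1,\ldots,u_m$. Subtract the appropriate fixed multiples of $H^{-m}\phi_0(u/H)$ and $H^{-m-1}\phi_i(u/H)$. These tend to zero in $C^r$ and $L_2$ as $H\to\infty$. Finally, multiply by a constant close to $1$. ∎

## 3. ALMOST SURE LOWER BOUNDS

**Theorem 3.1.** *Let $\nu\ge1$ and let $\Delta$ be a modulus.*

*1°. Every $T\in\Theta_\nu$ satisfies $R(T,\nu,\Delta)\ge p(\Delta)^w$.*

*2°. Every $T$ satisfies $R(T,\nu,\Delta)\ge1/2$. If $\nu$ is odd, then $R(T,\nu,\Delta)\ge1$.*

### 3.1 Perturbed densities

Fix a small $\eta>0$ and take $g$ from Lemma 2.1. With $t_j=e^{-j}$, define the bumps
$$g_j(y)=(1-\eta)\Delta(t_j)t_j^r\,g\big((y-x)/t_j\big),\qquad \beta_j=\partial^ag_j(x).$$
Let $f_0$ be a smooth, even, compactly supported density, constant and positive near $x$. Since $\Delta(t)\ge c\min(t,1)$, a wide enough dilation gives $f_0\in\Sigma(r,\eta\Delta/4)$.

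**Lemma 3.1.** *There is $j_0$ with the following property. If $\mathcal A$ is a set of integers $\ge j_0$ with gaps $\ge j_0$, then $f=f_0+\sum_{j\in\mathcal A}g_j$ has mean zero and belongs to $\Sigma(r,\Delta)$. Also $|f/f_0(x)-1|\le\eta$ at $x$ and on the supports of all $g_j$, $j\ge j_0$.*

*If a modulus $\Delta_1$ satisfies $\Delta_1(t_j)\ge\Delta(t_j)$ on $\mathcal A$, then $f\in\Sigma(r,C\Delta_1)$ for some $C$. If $|\partial^bg|\le1/2$ for all $|b|=r$, the bumps may carry arbitrary signs.*

*Proof.* For large $j_0$ and $|b|=r$, the functions $\partial^bg_j$, $j\in\mathcal A$, are supported in disjoint annuli. The series converges in $C^r$ and is uniformly small. Only the modulus condition needs checking.

Let $t=\|y-z\|$ and fix a large $H$. Let $I\ni0$ be an interval of length $1$ containing the range of $\partial^bg$; in the signed case take $I=[-1/2,1/2]$. The sum of the terms with $t_j\le Ht$ takes values in $(1-\eta)\Delta(\min(Ht,t_{j_0}))I$. For large $j_0$, its oscillation is at most $(1-\eta)(1+\eta/4)\Delta(t)$.

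The sum of the other terms has Lipschitz constant at most $C\max_{t_j>Ht}\Delta(t_j)/t_j$. By (1), it contributes at most $CH^{-1/2}\Delta(t)\le\eta\Delta(t)/4$. Together with $f_0$, the total is at most $\Delta(t)$. The same argument with $H=1$ handles $\Delta_1$. ∎

### 3.2 A two-point inequality

**Lemma 3.2.** *Let $F_0,F_1$ be densities with $|F_1-F_0|\le\epsilon F_0$, $\epsilon\le1/2$, and put $\chi^2=\int(F_1-F_0)^2/F_0$. Let the events $G$ and $E$ be determined by the first $n'$ and $n\ge n'$ observations, respectively. Then $|\mathsf P_0(G)-\mathsf P_1(G)|\le\sqrt{n'\chi^2}$, and*
$$\mathsf P_0(G\cap E)+\mathsf P_1(G\setminus E)\ge\big(\mathsf P_0(G)-\sqrt{n'\chi^2}\big)\exp\{-(\tfrac18+C\epsilon)n\chi^2-C\sqrt{n\chi^2}\}.$$

*Proof.* The first bound is Pinsker's inequality. Since $\min(uv,u'v')\ge\min(u,u')\min(v,v')$, for the second it suffices to bound $\int\min(F_0^{\otimes k},F_1^{\otimes k})$ for $k=n-n'$.

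Put $H=\int\sqrt{F_0F_1}$ and $\xi=\ln(F_1/F_0)$, and let $\tilde{\mathsf E}$ refer to the density $\sqrt{F_0F_1}/H$. By Jensen's inequality the integral satisfies
$$H^k\,\tilde{\mathsf E}\exp\Big\{-\tfrac12\Big|\sum_{i\le k}\xi(\varepsilon_i)\Big|\Big\}\ge H^k\exp\Big\{-\tfrac12\tilde{\mathsf E}\Big|\sum_{i\le k}\xi(\varepsilon_i)\Big|\Big\},$$
the left side being its exact value. Taylor expansion gives $\ln H=-(1+O(\epsilon))\chi^2/8$, $\tilde{\mathsf E}\xi=O(\epsilon\chi^2)$ and $\tilde{\mathsf E}\xi^2=O(\chi^2)$. The bound follows. ∎

### 3.3 Proof of Theorem 3.1

**Positions.** Write $p=p(\Delta)$ and $W=\lceil\ln^2J\rceil$. For a sequence of $J\to\infty$ we choose integers $L,d\ge1$ with $J^{p/4-o(1)}\le Ld\le J$, and $Ld^2$ integer *positions* in $[J^{1/3},J]$ at mutual distances at least $W$. They form $L$ consecutive *rounds*, each made of $d$ consecutive *blocks* of $d$ positions. We require
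$$\Delta(t_{j'-W})\le e^{-W}\Delta(t_j)\quad\text{if } j' \text{ lies in a later round than } j. \tag{4}$$

If $p=2$, take $L=1$ and $d\asymp\sqrt{J/W}$.

If $p>2$, take $J$ with $S_\Delta(J)\ge J^{p/4-o(1)}$. Discarding $j<J^{1/3}$ lowers $S_\Delta(J)$ by at most $J^{1/3}$. Grouping level sizes dyadically, we find $L_0$ levels, each with at least $N$ integers in $[J^{1/3},J]$, such that $L_0\sqrt N\ge J^{p/4-o(1)}$. As $N\le J$, we have $L_0/W\to\infty$.

Split these levels into $L=\lfloor L_0/(3W)\rfloor$ consecutive groups of $3W$. The first $W$ levels of a group contain $N$ integers spaced at least $W$ apart, which provide a round with $d=\lfloor\sqrt N\rfloor$. The other $2W$ levels ensure (4).

Call this arrangement a *window*. Use infinitely many windows, with the first $J$ large. Take them so far apart that every position $j'$ of a later window, with parameter $W'$, satisfies $j'-W'\ge J+W$ and $\Delta(t_{j'-W'})\le e^{-W}\Delta(t_J)$.

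Assign to a position $j$ the sample size
$$n_j=\lceil\lambda f_0(x)\Delta^{-2}(t_j)t_j^{-q-2\nu}\rceil,\qquad \lambda=8\ln(Ld).$$
Summing over all later positions gives
$$\sqrt{n_j}\sum_{j'>j}\|g_{j'}\|_2=o(J^{-2}),\qquad \sum_{j'>j}\beta_{j'}=o(\beta_j). \tag{5}$$
So later bumps change the probability of an event determined by the first $n_j$ observations by at most $J^{-2}$.

Next, $\ln\ln n_j=\ln j+O(1)$. For every density of Lemma 3.1 we therefore have $t_j^\nu\Delta(t_j)=\rho_js_{n_j}(t_j)$, where $\rho_j$ is bounded and $\rho_j^2\ge p/(1+\eta)-o(1)$. By (2),
$$\beta_j\ge(1-\eta)^2\big(p/(1+\eta)\big)^w(1-o(1))\,\psi_{n_j}. \tag{6}$$

For two such densities $F$ and $F+g_j$ we have $n_j\chi^2\le(1-\eta+o(1))\lambda$. The exponential factor in Lemma 3.2 is thus at least $10/(Ld)$.

**Choice of the density.** We go through the blocks in order, keeping a current density $F$, initially $f_0$, and an event $G$. The event is reset to the whole space at the start of each window. We leave a window as soon as $\mathsf P_F(G)<3/4$.

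For a block $j_1<\dots<j_d$ define the *alarms*
$$E_k=\{|T_{n_{j_k}}-\theta(F)|>\eta\beta_{j_k}\}.$$

(a) Suppose that $\mathsf P_F(G\cap\bigcup_kE_k)\ge1/(4L)$. Call the block *silent*, remove $\bigcup_kE_k$ from $G$, and skip the rest of the round.

(b) Otherwise put $G_k=G\setminus\bigcup_{i<k}E_i$. The events $G_k\cap E_k$ are disjoint, so for some $k$
$$\mathsf P_F(G_k\cap E_k)<1/(4Ld),\qquad \mathsf P_F(G_k)\ge1/2.$$
The event $G_k$ is trivial or determined by the sample of the preceding position. Lemma 3.2 and (5) give $\mathsf P_{F+g_{j_k}}(G\setminus E_k)\ge1/(Ld)$. Replace $F$ by $F+g_{j_k}$ and $G$ by $G\cap E_k$. This lowers $\mathsf P_F(G)$ by at least $1/(Ld)-J^{-2}\ge1/(2Ld)$.

Every round thus lowers $\mathsf P_F(G)$ by at least $1/(4L)$, and each window ends with $\mathsf P_F(G)\le3/4$.

Let $\mathcal A$ be the set of all inserted positions, and let $f\in\Sigma(r,\Delta)$ be the resulting density. By (5), in each window, with $\mathsf P_f$-probability at least $1/5$, one of the following errors occurs:

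- a *miss*: $|T_{n_j}-\theta(f)|\ge(1-2\eta)\beta_j$ at some $j\in\mathcal A$;
- a *false alarm*: $|T_{n_j}-\theta(f)|\ge\eta\beta_j/2$ at some $j$ in a silent block.

By Fatou's lemma, infinitely many errors occur with probability at least $1/5$.

**Adaptive estimators have finitely many false alarms.** For $v\ge e$ put
$$\zeta(v)=\min\{\operatorname{dist}(v,\mathcal A),\ln v\}/\sqrt{\ln v},$$
and let $\zeta(v)=\zeta(e)$ for $v<e$. Define
$$\Delta_1(e^{-u})=\sup_{v\ge u}\Delta(e^{-v})e^{-\zeta(v)}.$$
The local Lipschitz constant of $\zeta$ tends to zero, and a running supremum preserves slow variation. Hence $\Delta_1$ is a modulus. It is at least $\Delta$ at $t_j$ for $j\in\mathcal A$, so $f\in\Sigma(r,C\Delta_1)$.

Let $j$ lie in a silent block and let $v\ge j$. Earlier points of $\mathcal A$ are at distance at least $W+v-j\ge\ln v$ from $v$. If a later point is within $\ln v$ of $v$, then $\Delta(e^{-v})\le e^{-W}\Delta(t_j)$, by (4) and the spacing of the windows. Otherwise $\zeta(v)=\sqrt{\ln v}\ge\sqrt{\ln j}$. Therefore $\Delta_1(t_j)=o(\Delta(t_j))$ along silent positions.

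It follows that the bandwidth $h^o_{n_j}$ for $C\Delta_1$ exceeds any fixed multiple of $t_j$ eventually. Thus $\psi_{n_j}(C\Delta_1)=o(\beta_j)$ along these positions. If $T\in\Theta_\nu$, there are a.s. finitely many false alarms.

So infinitely many misses occur with positive probability. Using (6) and letting $\eta\to0$ proves 1°.

**Proof of 2°.** For odd $\nu$ replace $g$ by $(g(u)+(-1)^\alpha g(-u))/2$, which has the same $\partial^ag(0)$. For even $\nu$ replace it by $g/2$. In both cases $|\partial^bg|\le1/2$, so signs are allowed.

Use windows with $L\asymp J/W$ positions in $[J/2,J]$, and take $\lambda=2\ln L$. At each position apply Lemma 3.2 to $F-g_j$, $F+g_j$ and $E=\{T_{n_j}>\theta(F)\}$. The exponential factor is at least $10/L$.

While $\mathsf P_F(G)\ge3/4$, one of the two signs therefore gives probability at least $1/L$ to the event that $G$ occurs and the error is at least $\beta_j$. Insert that bump and remove this event from $G$.

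As before, errors of size $(1-o(1))\beta_j$ occur infinitely often with positive probability. Now (6) holds with $p$ replaced by $1$, and with an extra factor $1/2$ for even $\nu$. Let $\eta\to0$. ∎

## 4. CONSTRUCTION OF OPTIMAL ADAPTIVE ESTIMATORS

Fix $0<\eta\le1/10$ and a modulus $\Delta_0$ at which we wish to reach the bound (3). We build one procedure for each order $\nu$, suppressing this index, and then combine them.

Take $K,A,B,V$ from Lemma 2.1. Choose successively:

- numbers $2^{-\nu/q}=c_0<c_1<c_2<c_3<1$;
- $\delta>0$ with $1/\delta$ an integer, $e^{\delta q/2}\le1+\eta$ and $c_3e^{\delta(\nu+q/2)}<1$;
- an integer $M'$ with $e^{\delta qM'/2}\ge4$;
- an integer $M>M'$ so large that $2e^{-\delta\nu(M-M')}\le\eta$, and that $\epsilon=(2+4V/B)e^{-\delta\nu M}$ satisfies $(1+\epsilon)c_1+\epsilon<c_2<c_3-\epsilon$.

### 4.1 Pilot estimators and their deviations

Put $h_j=e^{-\delta j}$ and
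$$\mathcal J_n=\{j:\ n^{-1/(q+2\nu-1)}\le h_j\le n^{-1/(q+2\nu+1)}\},$$
$$Y_{n,j}=\frac1{nh_j^{m+\alpha}}\sum_{i=1}^nK\Big(\frac{\varepsilon_i-x}{h_j}\Big),\qquad\theta_j=\mathsf E_fY_{n,j}.$$
For $f\in\Sigma(r,\Delta)$, Lemma 2.1 gives
$$|\theta_j-\theta|\le Bh_j^\nu\Delta(2Ah_j)=(1+o(1))Bh_j^\nu\Delta(h_j). \tag{7}$$
Define
$$s_{n,j}=s_n(h_j),\qquad z_{n,j}=s_{n,j}h_j^{-\nu},\qquad \ell_{n,j}=\big\lfloor\tfrac12\ln(nh_j^{q+2\nu}/\ln\ln n)\big\rfloor.$$
Thus $z_{n,j}\asymp e^{-\ell_{n,j}}$ is the value of the modulus for which $h_j$ would be the right bandwidth. On $\mathcal J_n$ we have $j\asymp\ln n$ and $|\ell_{n,j}|\le Cj$.

Let $\hat s_{n,j}$ and $\hat z_{n,j}$ be obtained by replacing $f(x)$ with a positive strongly consistent estimator. One may take $n^{-1/2}$ times one plus the number of observations in the cube of volume $n^{-1/2}$ centred at $x$.

Put $\Lambda_n(\pi)=(\ln^+(1/\pi)/\ln\ln n)^{1/2}$. Call a nonrandom array $\pi(j,\ell)\ge0$ *light* if
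$$\sum_{j\le J}\sum_{|\ell|\le J^2}\pi(j,\ell)=O(\ln^2J).$$

**Lemma 4.1.** *Let $f$ be continuous and positive at $x$, and let $\pi$ be light. Almost surely, for all large $n$ and all $j\in\mathcal J_n$,*
$$|Y_{n,j}-\theta_j|\le Vs_{n,j}\{\Lambda_n(\pi(j,\ell_{n,j}))+\eta\}.$$

*Proof.* Adding the light array $1/(j(|\ell|+1))$ only strengthens the claim. We may therefore assume $\Lambda_n\le\sqrt2+o(1)$.

The sample sizes with $j\in\mathcal J_n$ and $\ell_{n,j}=\ell$ have bounded ratios. Split them into boundedly many intervals, each with ratio of endpoints at most $1+\eta'$. The variables $K((\varepsilon_i-x)/h_j)$ are bounded and have variance at most $(1+o(1))f(x)V^2h_j^m$. Moreover $nh_j^m\ge n^{1/(m+1)}$.

For small $\eta'$, Bernstein's maximal inequality bounds the probability of a violation in one interval by
$$2\exp\{-(\Lambda_n^2+\eta^2/2)\ln\ln n\}\le C\pi(j,\ell)j^{-\eta^2/2}.$$
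These bounds are summable by lightness, and the Borel–Cantelli lemma applies. ∎

The array $1/(j(|\ell|+1))$ and the arrays $j^{-1}\mathbf 1\{|\ell+\ln\Delta(h_j)|\le C\}$ give, a.s. for large $n$,
$$|Y_{n,j}-\theta_j|\le2Vs_{n,j},\qquad j\in\mathcal J_n, \tag{8}$$
$$|Y_{n,j}-\theta_j|\le(1+2\eta)Vs_{n,j}\quad\text{when } z_{n,j}\asymp\Delta(h_j). \tag{9}$$

### 4.2 Data-driven thresholds

The roughness of $f$ at scale $i$ and its estimate are
$$D_i=\frac{|\theta_i-\theta_{i+M}|}{Bh_i^\nu},\qquad \hat D_{n,i}=\frac{|Y_{n,i}-Y_{n,i+M}|}{Bh_i^\nu}.$$
For $i,j\in\mathcal J_n$ with $i\le j-M$, say that $i$ is *flagged for* $(n,j)$ if $\hat D_{n,i}\ge c_2\hat z_{n,j}$. The *delay* $d_{n,j}$ is $j$ minus the largest flagged index. It equals $j$ if there is none.

By (8), $|\hat D_{n,i}-D_i|\le\epsilon z_{n,j}$. For $f\in\Sigma(r,\Delta)$, (7) gives $D_i\le(1+\epsilon)\Delta(h_i)$. Hence, a.s. for large $n$,
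$$D_i\ge c_3z_{n,j}\ \Longrightarrow\ i\text{ is flagged}\ \Longrightarrow\ \Delta(h_i)\ge c_1z_{n,j}. \tag{10}$$

Put $l(j)=\ell_{\Delta_0}(\lceil\delta j\rceil)$, and define
$$N(j)=\#\{i\le j:\ l(i)=l(j)\},\qquad Z(j)=\sum_{i\le j}N(i)^{-1/2},\qquad \mu_j=\frac1j+\frac1{\sqrt{N(j)}\,Z(j)}.$$
Then
$$\sqrt{N(j)}\le Z(j)\le2\delta^{-1/2}S_{\Delta_0}(\lceil\delta j\rceil),\qquad \sum_{j\le J}\mu_j=O(\ln J).$$
The thresholds are determined by the weights
$$P(j,\ell,d)=\frac1{(|\ell|+1)d}+e^{-|\ell-l(j)|}\frac{\sqrt{N(j)}}{Z(j)\min(d,N(j))}.$$
Let $I_{n,j}$ be the closed interval with centre $Y_{n,j}$ and half-width
$$V\hat s_{n,j}\{\Lambda_n(P(j,\ell_{n,j},d_{n,j}))+3\eta\}.$$
Eventually this half-width lies between $Vs_{n,j}(\Lambda_n+2\eta)$ and $Vs_{n,j}(\Lambda_n+4\eta)\le2Vs_{n,j}$.

**Lemma 4.2.** *Let $f\in\Sigma(r,\Delta)$. Almost surely, for large $n$, we have $\theta_j\in I_{n,j}$ for every $j\in\mathcal J_n$ with $\Delta(h_j)<c_0z_{n,j}$.*

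*Proof.* Put $\sigma=c_0/c_1$ and $\tau_k=\min\{i\ge1:\Delta(h_i)\le\sigma^k\}$ for $k\in\mathbb Z$. Choose $k$ with $c_0z_{n,j}\le\sigma^k<c_1z_{n,j}$. Then $\tau_k\le j$, and by (10) every flagged index is less than $\tau_k$. Thus $d_{n,j}\ge j-\tau_k+1$.

Since $P$ decreases in $d$, it suffices by Lemma 4.1 to show that
$$\pi(j,\ell)=\sum_{k:\ \tau_k\le j,\ |\ell+k\ln\sigma|\le C}P(j,\ell,j-\tau_k+1)$$
is light. For each $\ell$ there are boundedly many $k$, so the first term of $P$ contributes $O(\ln^2J)$.

For the second term put $Q_l=\sum_{i\le J,\ l(i)=l}\mu_i$. For $j\le J$ we have $\sqrt{N(j)}/Z(j)\le Q_{l(j)}$. For fixed $k$ and $l$,
$$\sum_{\tau_k\le j\le J,\ l(j)=l}\Big(\frac1{j-\tau_k+1}+\frac1{N(j)}\Big)=O(\ln J).$$
The second term therefore contributes at most $C\ln J\sum_lQ_l\sum_\ell e^{-|\ell-l|}=O(\ln^2J)$. ∎

### 4.3 The adaptive estimator and its optimality

Let $\Phi_{n,\nu}$ project a real number successively onto the intervals $I_{n,j}$, $j\in\mathcal J_n$, in increasing order of $j$. It is the identity if $\mathcal J_n$ is empty. For $n\ge16$ put
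$$T_n^*=\Phi_{n,1}\circ\Phi_{n,2}\circ\dots\circ\Phi_{n,n}(0).$$

**Theorem 4.1.**

*1°. For given $\nu$ and $\Delta$, some kernel estimator $T$ has $R(T,\nu,\Delta)\le1+10\eta$.*

*2°. For all $\nu\ge1$ and all moduli $\Delta$,*
$$R(T^*,\nu,\Delta)\le(1+10\eta)\{2(1+\kappa(\Delta))\}^w.$$

*3°. For all $\nu\ge1$, $R(T^*,\nu,\Delta_0)\le(1+10\eta)\,p(\Delta_0)^w$.*

*In particular $T^*\in\Theta_\nu$, and (3) holds.*

*Proof.* For 1°, take $Y_{n,j}$ with the least $j$ such that $\hat z_{n,j}\ge\Delta(h_j)$, and apply (2), (7) and (9).

For 2° put $\rho^2=2(1+\kappa(\Delta))$. For 3° put $\Delta=\Delta_0$ and $\rho^2=p(\Delta_0)$. In both cases $2\le\rho^2\le4$. Fix $f\in\Sigma(r,\Delta)$. All statements below hold a.s. for large $n$.

Let $j^*$ be the least $j$ with $\rho z_{n,j}\ge\Delta(h_j)$, and put $s=s_{n,j^*}$. Since $h_{j^*}=n^{-1/(q+2\nu)+o(1)}$, the index $j^*$ lies in $\mathcal J_n$, at distance at least $cj^*$ from its ends. Set
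$$\mathcal R=(1+6\eta)(B+V)\rho s,\qquad I^*=[\theta-\mathcal R,\theta+\mathcal R].$$
By (2) and the choice of $\delta$, $\mathcal R\le(1+10\eta+o(1))\rho^{2w}\psi_n$.

A projection onto an interval meeting $I^*$ maps $I^*$ into itself. It therefore suffices to find one interval of order $\nu$ contained in $I^*$, such that all intervals used after it meet $I^*$.

*Step 1: indices $j\ge j^*$.* By (7), $|\theta_j-\theta|\le(1+\eta)B\rho s$. If $s_{n,j}\le\rho s$, then $j-j^*$ is bounded, and (9) gives $Y_{n,j}\in I^*$. If $s_{n,j}>\rho s$, then
$$z_{n,j}>\rho^{2\nu/q}\rho z_{n,j^*}\ge\Delta(h_j)/c_0,$$
and Lemma 4.2 gives $\theta_j\in I_{n,j}$. In both cases $I_{n,j}$ meets $I^*$.

*Step 2: indices $j^*-M'\le j\le j^*$.* Call such an index *rough* if $D_j\ge z_{n,j}$. If $j$ is not rough, then (7) and the choice of $M$ give
$$|\theta_j-\theta|\le Bs_{n,j}+|\theta_{j+M}-\theta|\le Bs_{n,j}+\eta B\rho s. \tag{11}$$
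Hence $Y_{n,j}\in I^*$ by (9).

If no index is rough, take $j=j^*-M'$. Then $s_{n,j}\le s/4$, and (8) and (11) give $I_{n,j}\subset I^*$.

Otherwise let $j'$ be the last rough index and put $j=j(n)=\min(j'+1,j^*)$. All later intervals of order $\nu$ meet $I^*$, and $|\theta_j-\theta|\le(1+\eta)B\rho s$. Steps 3 and 4 show that $I_{n,j}\subset I^*$.

*Step 3: long delays are rare.* For the $n$ in this last case define the nonrandom quantities
$$e_n=j-\max\{i\le j-M:\ D_i\ge c_3z_{n,j}\},\qquad \mathcal W_n=(j-e_n,j],$$
with $\max\emptyset=0$. If $j-e_n\in\mathcal J_n$, then $d_{n,j}\le e_n$ by (10). Otherwise $e_n\ge cj$. In either case $d_{n,j}\le Ce_n$.

For each pair $(j,\ell)$ of the form $(j(n),\ell_{n,j(n)})$, select an $n$ with the largest $e_n$ and put $\pi(j,\ell)=\sum_{i\in\mathcal W_n}\mu_i$. Put $\pi=0$ elsewhere. We claim that the selected intervals $\mathcal W_n$ have bounded overlap, so that $\pi$ is light.

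Suppose that $i\in\mathcal W_{n_1}\cap\mathcal W_{n_2}$ and $i<j_1\le j_2-M$, where $j_k=j(n_k)$. The rough index $j_1'\in\{j_1-1,j_1\}$ lies in $\mathcal W_{n_2}$ and is at most $j_2-M$. Therefore
$$e^{-\delta(\nu+q/2)}z_{n_1,j_1}\le D_{j_1'}<c_3z_{n_2,j_2}.$$
So $z_{n_2,j_2}$ exceeds $z_{n_1,j_1}$ by a fixed factor greater than $1$.

On the other hand $z_{n,j(n)}\asymp\Delta(h_{j(n)})$, and $\Delta(h_j)$ does not increase with $j$. Chains of such pairs thus have bounded length. The same relation shows that each $j$ occurs with boundedly many $\ell$. This proves the claim.

*Step 4: noise plus threshold.* Write $\ell=\ell_{n,j}$, $P=P(j,\ell,d_{n,j})$ and $\pi=\pi(j,\ell)$. From the two terms of $\mu_i$,
$$\pi\ge\frac{e_n}{j},\qquad \pi\ge\frac{\min(e_n,N(j))}{\sqrt{N(j)}\,Z(j)}.$$
The delay cancels in the product $P\pi$. Since $d_{n,j}\le Ce_n$ and $\ell=-\ln\Delta(h_j)+O(1)$,
$$P\pi\ge\frac c{(|\ell|+1)j}\ge j^{-1-\kappa(\Delta)-o(1)}.$$
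If $\Delta=\Delta_0$, then $\ell-l(j)$ is bounded, and also
$$P\pi\ge cZ(j)^{-2}\ge j^{-p(\Delta_0)/2-o(1)}.$$
In both cases $P\pi\ge j^{-\rho^2/2-o(1)}$. As $P\le2$ and $\pi=O(\ln j)$,
$$\Lambda_n(P)+\Lambda_n(\pi)\le\{2\Lambda_n^2(P)+2\Lambda_n^2(\pi)\}^{1/2}\le\rho+o(1).$$
By Lemma 4.1, every point of $I_{n,j}$ lies within $(1+\eta)B\rho s+Vs(\rho+6\eta)\le\mathcal R$ of $\theta$. Thus $\Phi_{n,\nu}$ maps the whole line into $I^*$.

*Step 5: lower orders.* Consider the procedure of order $\nu'<\nu$, with its own notation, and put $\bar h=n^{-1/(q+2\nu'+1)}$. Since $f\in C^{\alpha+\nu'+1}$, Lemma 2.1 gives $|\theta_j-\theta|=O(h_j^{\nu'+1})$.

On $\mathcal J_n$ we therefore have $D_i=O(\bar h)$, whereas $z_{n,j}\ge c\sqrt{\bar h}$. Nothing is flagged, $d_{n,j}=j$, and $|\theta_j-\theta|=o(s_{n,j})$. The array $P(j,\ell,j)$ is light, so by Lemma 4.1 all the intervals contain $\theta$. Hence $T_n^*\in I^*$. ∎

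**Remark 4.1.** Assertion 2° holds whatever $\Delta_0$ is used. One estimator is thus optimal, within the factor $1+10\eta$, for all orders and all moduli with $p=2(1+\kappa)$. This includes every modulus in the table. Together with Theorem 3.1 it also gives $\inf_T\sup_\Delta R(T,\nu,\Delta)=4^w$. We do not claim that one estimator is optimal for all the remaining moduli at once.

**Remark 4.2.** When $\Delta$ is known, the minimax risk is $1$ for odd $\nu$. For even $\nu$ we have shown only that it lies in $[1/2,1]$. Equality (3) holds for both parities.

**Remark 4.3.** Vasiliev (2008) allows identically distributed martingale differences. Our lower bounds use independent centred vectors and so apply in that model. The upper bounds use independence, and some restriction is necessary. If $\varepsilon_n=\pm\xi$, with independent random signs and a single symmetric vector $\xi$, the whole sequence is no more informative than one observation.
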